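# Federated Learning with Clipped Updates: A Short Proof of a Corrected Stationarity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Fofonjka et al. (2025) bounds the average squared gradient norm of federated learning (FL) with a fixed clipping threshold and Gaussian privacy noise. **That theorem is false as stated, so it cannot be proved at full strength.** It omits (i) the bias caused by clipping, (ii) the dimension of the noise, and (iii) an expectation. We show that each omission alone invalidates it. We then prove a corrected theorem for every learning rate and clipping threshold, using one scalar inequality and one telescoping sum. Its bias term is optimal, including the constant. When clipping is inactive and the noise has the second moment used in the original proof, it implies the published inequality in expectation, without the learning-rate condition or the gradient variance term.

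## 1 Introduction

In FL with differential privacy (DP), each client clips its update and adds noise before the server averages the results. Fofonjka et al. (2025) use this scheme to train an adapter and a classifier head for retrieval. They derive their convergence theorem from four lemmas and a proposition, which track gradient variance, gradient diversity and two learning-rate regimes.

**Motivation.** A clipped update has bounded length, so the second-order term in the descent inequality needs no variance estimate. The difficulty lies in the first-order term, because an average of clipped gradients need not point along the true gradient. The original proof is invalid at this step. We therefore ask:

> *Which stationarity bound holds for this algorithm, and how little is needed to prove it?*

**Contributions.** Let $\alpha$ be the learning rate, $C$ the clipping threshold, and $B$ the bound on the stochastic gradients.

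- We show that a clipped update is uniformly close to an unclipped update with one fixed learning rate. This gives a short convergence proof for all $\alpha$ and $C$ (Theorem 3.4).
- We recover the published inequality, with its constants, under explicit conditions (Corollary 3.5).
- We refute the published theorem for every ratio $C/(\alpha B)<1$, and show that our bias term $(B-C/\alpha)/2$ cannot be reduced (Proposition B.1). A second example shows that the other two corrections are also necessary (Proposition B.2).

## 2 Related Work

### 2.1 Descent Arguments

Summing the smoothness inequality along the iterates is the standard analysis of non-convex stochastic gradient descent (Ghadimi and Lan 2013; Bottou, Curtis, and Nocedal 2018). Chen, Wu, and Hong (2020, Theorem 1) apply it to clipped steps and bound the second-order term by the clipping threshold. We do the same. When clipping is inactive, our proof reduces to this standard argument, for which we claim no novelty.

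### 2.2 Clipping Bias

Clipping is known to prevent convergence in some problems. Our first counterexample adapts Example 2 of Chen, Wu, and Hong (2020), in which two clipped gradients cancel on an interval. Those authors control the bias by comparison with a symmetric distribution, treating small and large gradients separately. Koloskova, Hendrikx, and Stich (2023) determine the bias up to constant factors under bounded variance. Zhang et al. (2022) analyze clipped federated averaging, and their bound contains both a dimension factor and bias terms built from three families of clipping factors. Closest to our lemma, Gaponov et al. (2026, Lemma 1) write the mean clipped gradient as a point-dependent positive multiple of the true gradient plus a residual.

These works address settings that ours does not, such as unbounded gradients or several local steps. Our simplification uses the uniform gradient bound that Fofonjka et al. already assume. Under that bound, a single constant multiple works for every client, sample and iterate, so the convergence proof needs no case distinction or auxiliary distribution. The multiple is chosen by the classical device of balancing the extreme errors of a linear approximation.

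## 3 Convergence Analysis

Sec. 3.1 fixes the algorithm, Sec. 3.2 lists the assumptions, and Sec. 3.3 recalls the published statement. Sec. 3.4 proves the corrected theorem. Its one supporting lemma is in Appendix A, and the counterexamples are in Appendix B.

### 3.1 Iterate Relations

There are $m$ clients with losses $F_i:\mathbb R^d\to\mathbb R$, and $F=\frac1m\sum_i F_i$. Fix $\alpha,C>0$ and an initial point $\theta^{(0)}$. At iteration $t$, client $i$ draws a fresh mini-batch $\xi_i^{(t)}$, computes $g_i^{(t)}=g_i(\theta^{(t)},\xi_i^{(t)})$, and clips the step $\alpha g_i^{(t)}$ to length $C$:

$$
u_i^{(t)}=\min\Big(\alpha,\frac{C}{\|g_i^{(t)}\|}\Big)\,g_i^{(t)},
$$

with $u_i^{(t)}=0$ if $g_i^{(t)}=0$. It then adds independent noise $\epsilon_i^{(t)}\sim\mathcal N(0,\sigma_0^2C^2I_d)$. Writing a bar for the average over clients, the global update is

$$
\theta^{(t+1)}=\theta^{(t)}-\bar u^{(t)}+\bar\epsilon^{(t)}. \tag{1}
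$$

Let $\nu=\mathbb E\|\bar\epsilon^{(t)}\|^2$, which equals $d\sigma_0^2C^2/m$. Our upper bounds use only that the noise is independent and centered, with second moment $\nu$. They therefore also cover noise normalized so that $\mathbb E\|\epsilon_i^{(t)}\|^2=\sigma_0^2C^2$, for which $\nu=\sigma_0^2C^2/m$.

We write $\mathbb E_t$ for expectation conditional on the history before iteration $t$, and set

$$
S_T=\frac1{T+1}\sum_{t=0}^T\|\nabla F(\theta^{(t)})\|^2,\qquad G_T=\sqrt{\mathbb E S_T}.
$$

### 3.2 Assumptions

These are the assumptions of Fofonjka et al., regrouped so that our theorem needs only the first two. The lower bound $F^\star$ is implicit in their statement.

**Assumption 3.1 (Smoothness).** Each $\nabla F_i$ is $L_i$-Lipschitz, and $F^\star=\inf F$ is finite.

Put $D=F(\theta^{(0)})-F^\star$ and $\bar L=\frac1m\sum_iL_i$. By the triangle inequality, $\nabla F$ is $\bar L$-Lipschitz. Integrating along a segment gives

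$$
F(\theta+v)\le F(\theta)+\langle\nabla F(\theta),v\rangle+\tfrac{\bar L}2\|v\|^2. \tag{2}
$$

**Assumption 3.2 (Unbiased and bounded gradients).** For all $i$ and $\theta$, we have $\mathbb E\,g_i(\theta,\xi_i)=\nabla F_i(\theta)$ and $\|g_i(\theta,\xi_i)\|\le B$, where $B>0$.

**Assumption 3.3 (Variance and diversity).** There are positive constants $\bar\rho_0,\bar\rho_1,\bar\zeta_0,\bar\zeta_1$ such that, at every $\theta$,

$$
\frac1m\sum_i\mathbb E\|g_i-\nabla F_i\|^2\le\bar\rho_0^2+\bar\rho_1^2\|\nabla F\|^2,\qquad
\frac1m\sum_i\|\nabla F_i-\nabla F\|^2\le\bar\zeta_0^2+\bar\zeta_1^2\|\nabla F\|^2.
$$

### 3.3 The Published Statement

Fix $\Gamma_1,\Gamma_2>1$, and let

$$
K=\bar\rho_1^2+\bar\zeta_1^2+1,\qquad
\omega=\min\Big(\frac CB\Big(1-\frac1{\Gamma_1}\Big),\ \alpha\Big(1-\frac1{\Gamma_2}\Big)\Big).
$$

The fixed-DP theorem of Fofonjka et al., in which their parameter $\sigma_1$ is zero, asserts that Assumptions 3.1–3.3 and

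$$
\alpha<\min\Bigg(\sqrt{\frac{2C}{3\bar LKB\Gamma_1}},\ \frac{2}{3\bar LK\Gamma_2}\Bigg) \tag{3}
$$

imply

$$
S_T\le P_T:=\frac{D}{\omega(T+1)}+\frac{\bar LC^2(1+\sigma_0^2)}{2\omega}+\frac{3\bar L(\bar\rho_0^2+\bar\zeta_0^2)\alpha^2}{2\omega}. \tag{4}
$$

Since $S_T$ is random, the natural reading is $\mathbb ES_T\le P_T$. Even with this reading, two steps in their loss-decrement lemma fail.

First, their estimate of the term $T_1$ replaces each clipping factor by its lower bound inside a sum of vectors. This is used to conclude

$$
\big\langle\nabla F(\theta^{(t)}),\mathbb E_t\bar u^{(t)}\big\rangle\ge\min(\alpha,C/B)\,\|\nabla F(\theta^{(t)})\|^2. \tag{5}
$$

The replacement is valid if every $\langle\nabla F(\theta^{(t)}),g_i^{(t)}\rangle$ is nonnegative, but the assumptions do not ensure this.

Second, their estimate of $T_2$ takes $\mathbb E\|\epsilon_i^{(t)}\|^2$ to be $\sigma_0^2C^2$. For the stated Gaussian noise, it is $d\sigma_0^2C^2$.

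Appendix B shows that no other proof can close these gaps.

### 3.4 Main Result

Define the effective gradient threshold, the effective learning rate, and the bias by

$$
\tau=\min\Big(B,\frac C\alpha\Big),\qquad \eta=\frac{2\alpha\tau}{B+\tau},\qquad b=\frac{B-\tau}{2}.
$$

**Theorem 3.4 (Stationarity for any learning rate and threshold).** Under Assumptions 3.1 and 3.2, for all $\alpha,C>0$ and $T\ge0$,

$$
G_T(G_T-b)\le R_T:=\frac{D}{\eta(T+1)}+\frac{\bar L(\alpha^2\tau^2+\nu)}{2\eta}. \tag{6}
$$

In particular, $G_T\le b+\sqrt{R_T}$.

*Proof.* Write $\nabla_t=\nabla F(\theta^{(t)})$. Lemma A.1 gives $\|u_i^{(t)}\|\le\alpha\tau$ and $\|u_i^{(t)}-\eta g_i^{(t)}\|\le\eta b$. Averaging and using unbiasedness, we get $\|\bar u^{(t)}\|\le\alpha\tau$ and $\|\mathbb E_t\bar u^{(t)}-\eta\nabla_t\|\le\eta b$. By Cauchy–Schwarz,

$$
\langle\nabla_t,\mathbb E_t\bar u^{(t)}\rangle\ge\eta\big(\|\nabla_t\|^2-b\|\nabla_t\|\big). \tag{7}
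$$

The noise is centered and independent, so (1) and (2) give

$$
\mathbb E_tF(\theta^{(t+1)})\le F(\theta^{(t)})-\langle\nabla_t,\mathbb E_t\bar u^{(t)}\rangle+\tfrac{\bar L}2(\alpha^2\tau^2+\nu).
$$

All terms are integrable, since $\|\nabla F\|\le B$ and the increments have finite second moments. Taking expectations, summing over $t$, and using $F\ge F^\star$ yields

$$
\frac1{T+1}\sum_{t=0}^T\mathbb E\langle\nabla_t,\mathbb E_t\bar u^{(t)}\rangle\le\eta R_T. \tag{8}
$$

By Jensen's inequality, the average of $\mathbb E\|\nabla_t\|$ is at most $G_T$. Substituting (7) into (8) therefore proves (6). Finally, if $G_T>b$, then $(G_T-b)^2\le G_T(G_T-b)\le R_T$. ∎

**Corollary 3.5 (Recovering the published bound).** Let Assumptions 3.1 and 3.2 hold, and suppose $\nu\le\sigma_0^2C^2$. This is the case if $d\le m$, or in any dimension for normalized noise. Then

$$
G_T\le b+\sqrt{P_T}.
$$

Moreover, $\mathbb ES_T\le P_T$ if $C\ge\alpha B$, or more generally if (5) holds almost surely at every iteration. These conclusions do not require (3), and they remain true when the last term of $P_T$ is deleted.

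*Proof.* Let $P_T'$ be the sum of the first two terms of $P_T$. Since $\alpha\tau\le C$ and $\nu\le\sigma_0^2C^2$, we have $\eta R_T\le\omega P_T'$. Also,

$$
\eta\ge\alpha\tau/B=\min(\alpha,C/B)>\omega.
$$

Hence $R_T\le P_T'$, which gives the first claim. Under (5), the left side of (8) is at least $\omega\,\mathbb ES_T$, so $\mathbb ES_T\le P_T'$. If $C\ge\alpha B$, then $\mathbb E_t\bar u^{(t)}=\alpha\nabla_t$, so (5) holds. ∎

**Discussion.** Take $\alpha=(T+1)^{-1/2}$ and $C=c\alpha$ for a constant $c>0$, which is the scaling suggested by Fofonjka et al. Then $R_T=\mathcal O(T^{-1/2})$, and

$$
\limsup_{T\to\infty}G_T\le\tfrac12\max(B-c,0).
$$

Proposition B.1 shows that this is the exact worst-case value. Their conclusion that the stationarity gap vanishes under this scaling is thus guaranteed precisely when $c\ge B$.

## 4 Conclusion

The published fixed-DP theorem needs a bias term, a dependence on the dimension, and an expectation. With these corrections, it follows from one linear approximation of the clipping map and the standard descent argument. The variance bounds, the diversity bounds and the learning-rate conditions are all unnecessary. We have not treated the adaptive-DP theorem of Fofonjka et al., whose published proof relies on the same loss-decrement lemma. Their experimental results do not depend on either theorem.

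## Appendix A: Supporting Lemma

**Lemma A.1 (Clipping is nearly linear).** Let $\|g\|\le B$ and $u=\min(\alpha,C/\|g\|)\,g$, with $u=0$ if $g=0$. Then $\|u\|\le\alpha\tau$ and $\|u-\eta g\|\le\eta b$.

*Proof.* Put $r=\|g\|$. The vector $u$ is a nonnegative multiple of $g$ with length $\alpha\min(r,\tau)\le\alpha\tau$. Hence

$$
\|u-\eta g\|=|\alpha\min(r,\tau)-\eta r|.
$$

The expression inside the absolute value is affine on $[0,\tau]$ and on $[\tau,B]$. Since $\alpha\tau=\eta(B+\tau)/2$, its values at $r=0,\tau,B$ are $0,\ \eta b,\ -\eta b$. ∎

## Appendix B: Counterexamples

This appendix is not needed for the upper bounds. Both examples use exact gradients, the initial point $\theta^{(0)}=0$, and the Huber function

$$
H(x)=\begin{cases}x^2/2,&|x|\le1,\\ |x|-1/2,&|x|>1.\end{cases}
$$

It is nonnegative and convex, and $H'$ is 1-Lipschitz with $|H'|\le1$. Both examples also use the parameters

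$$
\alpha=(T+1)^{-1/2},\qquad C=\tau\alpha, \tag{9}
$$

where $\tau\in(0,B]$ is fixed. With the other constants fixed, the two entries of the minimum in (3) are of order $\sqrt\alpha$ and $1$, so (3) holds for all large $T$. Moreover, $\omega$ and $\eta$ are constant multiples of $\alpha$, so $P_T$ and $R_T$ are $\mathcal O(T^{-1/2})$.

**Proposition B.1 (The bias is necessary and sharp).** Fix $0<\tau<B$, $\sigma_0\ge0$ and $0<\delta<1$. There is an instance with $d=1$ and $m=2$ that satisfies Assumptions 3.1–3.3 and for which, under (9),

$$
\Pr(S_T=b^2)\ge1-\delta\quad\text{for every }T.
$$

Consequently, (4) fails for large $T$, even in expectation, and no smaller constant can replace $b$ in Theorem 3.4.

*Proof.* Choose $A>0$ with $\sigma_0^2\tau^2/(2A^2)\le\delta$, and set

$$
F_1(\theta)=B\,H(\theta+A+1),\qquad F_2(\theta)=\tau\,H(\theta-A-1).
$$

The assumptions hold with $L_1=B$, $L_2=\tau$, $\bar\zeta_0=B$ and $\bar\rho_0=\bar\rho_1=\bar\zeta_1=1$.

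On $[-A,A]$, we have $F_1'=B$ and $F_2'=-\tau$, so $F'=b$. The clipped steps there are $C$ and $-C$, which cancel. Until it leaves this interval, $\theta^{(t)}$ therefore equals the random walk $W_t=\sum_{s<t}\bar\epsilon^{(s)}$.

Kolmogorov's inequality states that partial sums of independent, centered, square-integrable variables satisfy $\Pr(\max_{t\le T}|W_t|\ge A)\le\mathbb EW_T^2/A^2$. Here

$$
\mathbb EW_T^2=T\sigma_0^2C^2/2\le\sigma_0^2\tau^2/2.
$$

With probability at least $1-\delta$, all of $\theta^{(0)},\dots,\theta^{(T)}$ thus lie in $[-A,A]$, and then $S_T=b^2$.

It follows that $\mathbb ES_T\ge(1-\delta)b^2>0$, whereas $P_T\to0$. This refutes (4). Since $R_T\to0$ as well, any constant that replaces $b$ in Theorem 3.4 must be at least $b\sqrt{1-\delta}$, and $\delta$ is arbitrary. ∎

This example has $d\le m$, so its failure is due to clipping alone. In the next example, clipping never alters an update.

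**Proposition B.2 (The dimension and the expectation are necessary).** Fix $m\ge1$ and $\sigma_0>0$, and use the Gaussian noise of Sec. 3.1. For each $d$, there is an instance satisfying Assumptions 3.1–3.3, condition (3) and $C=\alpha B$, for which $\Pr(S_T>P_T)>0$. For all sufficiently large $d$, it also satisfies $\mathbb ES_T>P_T$.

*Proof.* Let $F_i(\theta)=H(\|\theta\|)$ for every $i$. Its gradient is the Euclidean projection onto the unit ball, which is 1-Lipschitz. The assumptions hold with $D=0$ and with $\bar L$, $B$ and the four constants of Assumption 3.3 equal to 1.

Use (9) with $\tau=1$. Fix $T\ge3$ large enough that (3) holds and $P_T<1/2$. This choice does not depend on $d$.

Let $q=\Pr(|Z|\le1)<1$, where $Z\sim\mathcal N(0,\sigma_0^2C^2/m)$. For $t\ge1$, given the preceding iterates, the coordinates of $\theta^{(t)}$ are independent shifted copies of $Z$. Each lies in $[-1,1]$ with probability at most $q$. Thus, with conditional probability at least $1-q^d$, we have $\|\theta^{(t)}\|>1$ and hence $\|\nabla F(\theta^{(t)})\|=1$. Since $T/(T+1)\ge3/4$,

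$$
\Pr\big(S_T\ge\tfrac34\big)\ge(1-q^d)^T>0,\qquad \mathbb ES_T\ge\tfrac34(1-q^d).
$$

The last quantity exceeds $1/2$ for large $d$. ∎
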